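# The computational price of learning from a single sample path when only the optimal action-value function is linear

Claude

*Autonomous unpublished manuscript*

**Abstract** We study batch reinforcement learning in discounted Markovian Decision Problems with $L$ actions. The optimal action-value function is linear in $d$ given features, and no closure under Bellman operators is assumed. The data are one stationary, geometrically mixing trajectory of the uniform policy, with a bounded concentrability coefficient. Put $p_*=\log L/\log(1/\gamma)$, which is roughly the horizon times $\log L$. With all parameters other than $d$ fixed, $O(d\log d)$ transitions determine a near-optimal policy, and a polynomial-time algorithm finds one from $O(d^{p_*+1}\log d)$ transitions. Our main result is that, under the noisy $k$-XOR (sparse LPN) assumption, an exponent of order $p_*$ is necessary. Whenever $p_*\ge24$, there are values of the accuracy, concentrability and mixing time, independent of $d$, for which every polynomial-time learner needs $d^{\Omega(p_*)}$ transitions. Under the same assumption a gap persists when the transition densities are bounded, although the sample complexity is then polynomial in all the parameters: no learner has running time polynomial in them.

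**Key words** Reinforcement learning, off-policy learning, realizability, Bellman completeness, computational–statistical gaps, noisy XOR

## 1 Introduction

Antos, Szepesvári and Munos (2008) showed that a near-optimal policy can be learned from one trajectory of a fixed behaviour policy. Their bound is small when the function set is nearly closed under the policy evaluation operators. They need closure because a single successor per state does not give an unbiased estimate of the squared Bellman residual. With linear features their method is least-squares policy iteration (Lagoudakis and Parr, 2003), which only solves linear systems.

Closure is a demanding property, and adding a feature can destroy it. One would rather assume only *realizability*, meaning that the optimal action-value function $Q^*$ belongs to the set. Xie and Jiang (2021) proved that this is enough statistically when the transition densities are bounded. Their method enumerates the function set, so it takes exponential time for linear features. This leaves a basic question. If the data cover every policy and $Q^*$ is linear, can a good policy be *computed* at a cost comparable to least squares?

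We show that it cannot, under a standard average-case assumption, and we determine the cost up to a constant factor in the exponent. The governing quantity is

$$p_*=\frac{\log L}{\log(1/\gamma)} .$$

Let the behaviour policy be uniform, and fix every parameter except the dimension $d$. Then $O(d\log d)$ transitions suffice with unlimited computation, and $O(d^{p_*+1}\log d)$ suffice in polynomial time. If noisy XOR is hard and $p_*\ge24$, then for suitable fixed accuracy, concentrability and mixing time, every polynomial-time learner needs $d^{\Omega(p_*)}$ transitions (Theorem 2). With two actions, the best exponent of $d$ therefore grows linearly with the horizon.

The same construction covers the bounded-density setting of Xie and Jiang. Under the same assumption, no learner matches their polynomial sample complexity with a polynomial running time (Theorem 3). In contrast, if each transition can be redrawn a number of times independent of $d$, one linear program suffices (Proposition 4). Having only one successor per state is thus a computational obstacle, even where it is not a statistical one.

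The lower bounds are the main contribution. The difficulty in proving them is that linear functions are easy to learn. A reduction that could produce unbiased estimates of $Q^*$ could also recover $Q^*$ by regression, so it cannot hide the parameter from itself in one stroke. We use a chain of layers with independent secrets. Each layer obtains its linear value function partly from pseudorandom rewards, and partly from a pseudorandom bias in the entry to the next layer. The maximum over actions turns this bias into value. The secrets can then be erased one at a time, starting from the far end of the chain.

The results have limits. The lower bounds are conditional, and the constant in the exponent is small. The hard instances have concentrability and inverse accuracy as large as $L^{O(1)}\exp(O(p_*\log p_*))$. In terms of all the parameters together, the gap we prove is superpolynomial but not exponential.

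Section 2 fixes the notation and Section 3 gives the algorithm. The main results are stated in Section 4. The upper bounds are proved in Section 4.1, the hard problems are built in Section 4.2, the reduction is given in Section 4.3, and Section 4.4 completes the proof. Section 5 discusses earlier work and Section 6 lists open questions.

## 2 Definitions

We consider an MDP with state space $\mathcal X$, a set $\mathcal A$ of $L\ge2$ actions, transition kernel $P$, rewards in $[-1,1]$ and a rational discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$, so that $(H-1)\log L\le p_*\le H\log L$. The Bellman operator is

$$(TQ)(x,a)=\mathbb E\Big[R+\gamma\max_{a'}Q(X',a')\,\Big|\,x,a\Big].$$

It preserves the bound $|Q|\le H$ and has $Q^*$ as its unique bounded fixed point. We write $V^*=\max_aQ^*(\cdot,a)$, and $Q^\pi,V^\pi$ for the value functions of a stationary policy $\pi$. The usual measurability conditions are understood.

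**Assumption 1 (Sample path)** *The data are $N$ consecutive transitions $(X_t,A_t,R_t,X_{t+1})$ with uniformly random actions. The chain $\{X_t\}$ is stationary with marginal $\nu$. For some $\tau\ge1$ and all $t\ge1$,*

$$\beta_t:=\int\big\|\mathbb P(X_{1+t}\in\cdot\mid X_1=x)-\nu\big\|_{TV}\,\nu(dx)\le2e^{-t/\tau}.$$

Let $\mu$ be the law of $(X_t,A_t)$. We write $\mu(f)$ for the integral of $f$ and $\|\cdot\|_p$ for the $L^p(\mu)$-norm. A policy is judged by

$$\operatorname{Loss}(\pi)=\int(Q^*-Q^\pi)\,d\rho,$$

where $\rho$ is a distribution on states, extended by a uniform action.

We use the two coverage coefficients of Antos et al. (2008). Start from $\rho$ and follow any sequence of deterministic policies. Let $c(t)$ be the supremum of the density, with respect to $\mu$, of the state-action pair reached after $t$ steps. Then

$$C_{\rho,\nu}=(1-\gamma)^2\sum_{t\ge1}t\gamma^{t-1}c(t).$$

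The second coefficient, $C_\nu$, is the least constant such that $P(\cdot|x,a)\le C_\nu\,\nu$ for all $(x,a)$. Note that $C_{\rho,\nu}\le LC_\nu$.

**Assumption 2 (Linear realizability)** *For a known map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ and an unknown $\theta^*$, we have $Q^*=\langle\theta^*,\phi\rangle$.*

**Definition 1 (Learners)** Let $\mathcal I(\gamma,L,C,\tau)$ be the class of problems, of any dimension $d$, that satisfy Assumptions 1 and 2 and have $C_{\rho,\nu}\le C$. A learner sees the path and the features $\phi(X_t,\cdot)$, and returns a program for a stationary policy. It is *$\varepsilon$-accurate* on a class if, on every member, its policy has loss at most $\varepsilon$ with probability at least $3/4$. It is *efficient* if both it and the returned program run in time polynomial in $d$ and the length of their inputs, which are rational. The polynomial may depend on $\gamma,L,C,\tau,\varepsilon$.

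## 3 Algorithm

Fitted Q-iteration replaces $TQ$ by a least-squares fit, and this step can undo the contraction of $T$. We replace it by a step that does not increase a chosen convex measure of the distance to $Q^*$, up to a small error.

Let $\Psi_j$ be convex on $[-2H,2H]$, with a subgradient $\psi_j$ taking values in $[-1,1]$. Let $\alpha\in(0,1]$. For each function $q$ with $|q|\le H$, let $\mathcal G_j(q)$ be a regression class such that

$$q-\alpha\,\psi_j(q-Q^*)\in\mathcal G_j(q). \tag{1}$$

The algorithm keeps only widely spaced transitions of the path and splits them into blocks of size $n_0$. It then proceeds as in Figure 1, with $I=\lceil2H^2/\alpha^2\rceil$.

```
CalibratedFQI(path, J, α)
Q_0 ← 0
for j = 0 to J−1 do
    q_0 ← 0
    for i = 1 to I do
        take a fresh block of transitions (x, a, r, x')
        fit r + γ max_a' Q_j(x', a') by least squares over G_j(q_{i−1})
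        q_i ← the fit, truncated to [−H, H] and rounded
    end for
    Q_{j+1} ← (q_0 + ... + q_{I−1}) / I
end for
return the greedy policy of Q_J
```

**Fig. 1** Calibrated fitted Q-iteration. Values are rounded towards zero to multiples of $\alpha^2/(32H)$, and the empirical squared error need only be minimized to within $\alpha^2/8$.

We use two choices of $\mathcal G_j$. Let $d_{\mathcal G}$ bound the pseudo-dimension of $\mathcal G_j(q)$ after truncation.

**(P)** Let $p$ be even and $\Psi_j(u)=u^p/(p(2H)^{p-1})$. Take all polynomials of degree at most $p-1$ in $q,\phi_1,\dots,\phi_d$. Assumption 2 gives (1), and $d_{\mathcal G}\le(d+2)^{p-1}$. Each fit is an ordinary linear least-squares problem.

**(S)** Take $\{q-\alpha\psi_j(q-f)\}$, where $f$ ranges over the linear functions truncated to $[-H,H]$. At each point the value is nondecreasing in that of $f$, so $d_{\mathcal G}\le d$. The fit is a nonconvex search.

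**Lemma 1** *Let Assumption 1 and (1) hold. The block size and spacing can be chosen so that $N=O(d_{\mathcal G}\log d_{\mathcal G})$, with a constant polynomial in $\tau,J,H,1/\alpha$, and so that with probability at least $3/4$,*

$$\mu\big(\Psi_j(Q_{j+1}-Q^*)\big)\le\mu\big(\Psi_j(TQ_j-Q^*)\big)+\alpha\qquad(0\le j<J).\tag{2}$$

*Proof* Keep every $s$-th transition, where $s=1+\lceil\tau\log(16n_0IJ)\rceil$. By the Markov property, the $n_0IJ$ retained transitions are within total variation $n_0IJ\beta_{s-1}\le1/8$ of an independent sample. So we may treat them as independent.

Fix $j$ and put $y=TQ_j$. Choose $n_0$ as in Lemma 11 of the Appendix, with failure probability $1/(8IJ)$, and condition on the earlier blocks. With the function in (1) as comparator, that lemma gives

$$\|q_{i+1}-y\|_2^2\le\|q_i-y\|_2^2-2\alpha\kappa_i+\tfrac32\alpha^2,\qquad \kappa_i=\mu\big(\psi_j(q_i-Q^*)(q_i-y)\big).$$

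Summing over $i<I$ and using $\|y\|_2\le H$, we get

$$\frac1I\sum_{i<I}\kappa_i\le\frac{H^2}{2\alpha I}+\frac{3\alpha}4\le\alpha .$$

By convexity, $\Psi_j(q_i-Q^*)\le\Psi_j(y-Q^*)+\psi_j(q_i-Q^*)(q_i-y)$. Integrate, average over $i$ and apply Jensen's inequality. □

## 4 Main Result

We first state the hardness assumption. A *literal* is a pair $(i,\varsigma)\in\{1,\dots,n\}\times\{\pm1\}$. Its value under a secret $s\in\{\pm1\}^n$ is $\varsigma s_i$. For a tuple $\xi$ of literals, $s(\xi)$ is the vector of values. For a sign vector $v$, we write $\bar v$ for the mean of its entries, $\chi(v)$ for their product, and $\chi_S(v)$ for the product over the positions in $S$.

A *planted sample of arity $k$ and bias $\eta$* is a pair $(\xi,y)$. Here $\xi$ consists of $k$ independent uniform literals, and $y\in\{\pm1\}$ satisfies $\mathbb E[y|\xi]=\eta\chi(s(\xi))$. In a *null sample*, $y$ is uniform and independent of $\xi$.

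**Assumption 3 (Noisy XOR)** *There are $c_0>0$ and $k_0$ such that the following holds for every $k\ge k_0$. No randomized polynomial-time algorithm distinguishes $n^{c_0k}$ planted samples of arity $k$ and bias $1/2$, with a common uniform secret, from as many null samples, with both error probabilities at most $1/4$ for all large $n$.*

This is the sparse LPN assumption, which goes back to Feige (2002) and Alekhnovich (2003). Known polynomial-time algorithms need about $n^{k/2}$ samples (Allen et al., 2015). There are matching lower bounds for sum-of-squares and statistical algorithms (Kothari et al., 2017; Feldman et al., 2018), and Bangachev et al. (2024) relate the problem to dense LPN. Any positive $c_0$ is enough for us. Below, $c>0$ depends only on $c_0$.

**Theorem 2 (The exponent of efficient learning)** *Fix $\gamma$ and $L$.*

*(a) For all $C,\tau,\varepsilon$, there is an $\varepsilon$-accurate learner on $\mathcal I(\gamma,L,C,\tau)$ that uses $O(d\log d)$ transitions.*

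*(b) For all $C,\tau,\varepsilon$, there is an efficient such learner that uses $O(d^{p_*+1}\log d)$ transitions and $O(d^{3(p_*+1)})$ arithmetic operations.*

*(c) Let Assumption 3 hold and $p_*\ge24$. There are $C,\tau,\varepsilon$ such that every efficient $\varepsilon$-accurate learner on $\mathcal I(\gamma,L,C,\tau)$ uses more than $d^{\,cp_*}$ transitions for infinitely many $d$. One can take $\log C$, $\tau$ and $\log(1/\varepsilon)$ to be $O(\log L+p_*\log p_*)$.*

A learner cannot read more transitions than it has time for, so (c) also bounds the running time. Together, (b) and (c) show that for $p_*\ge24$ the best exponent of $d$ that works for all $C,\tau,\varepsilon$ is $\Theta(p_*)$.

The constants hidden in (a) and (b) are exponential in $p_*$. The next theorem shows that the gap is also present when the sample complexity is polynomial in everything.

**Theorem 3 (Bounded transition densities)**

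*(a) Under Assumptions 1 and 2, a learner that knows a bound on $C_\nu$ can be $\varepsilon$-accurate with $d\log d\cdot\operatorname{poly}(L,H,C_\nu,\tau,1/\varepsilon)$ transitions.*

*(b) Let Assumption 3 hold, fix any $\gamma$, and let $L$ be sufficiently large. Consider the members of $\mathcal I(\gamma,L,12L,4)$ with $C_\nu\le16\log_2L\cdot\log_2d$. Every efficient $L^{-2}$-accurate learner on this class uses more than $d^{\,c\log L/\log\log L}$ transitions for infinitely many $d$.*

*Hence, under Assumption 3, no learner achieves the guarantee of (a) in time $\operatorname{poly}(d,L,H,C_\nu,\tau,1/\varepsilon)$.*

Least squares over a linear class is efficient. So the last statement also excludes a polynomial-time reduction of this problem to regression over the value class.

The hardness does not come from bad scaling or exotic state spaces. The hard MDPs are finite, with $\|\phi(x,a)\|_1\le1$ and $\theta^*\in\{\pm1\}^d$, and the learner may know everything about them except $\theta^*$. It comes from seeing each transition once:

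**Proposition 4 (Repeated sampling)** *For all $\gamma,L,C,\tau,\varepsilon$ there is $m_0$, independent of $d$, with the following property. Suppose that each state-action pair of the path comes with $m_0$ further independent draws of the reward and the next state. Then $O(d\log d)$ pairs and one linear program give an efficient $\varepsilon$-accurate learner on $\mathcal I(\gamma,L,C,\tau)$.*

The proof of Proposition 4 is in the Appendix. The rest of this section proves the two theorems. We assume throughout that $\varepsilon\le1$.

### 4.1 Propagation of Errors

**Lemma 5** *If $\pi$ is greedy for $Q$, then $\operatorname{Loss}(\pi)\le2H^2C_{\rho,\nu}\|Q-Q^*\|_1$.*

*Proof* Let $\Delta=|Q-Q^*|$ and let $\pi^*$ be greedy for $Q^*$. Then

$$V^*(x)-Q^*(x,\pi(x))\le\Delta(x,\pi^*(x))+\Delta(x,\pi(x)).$$

The loss is the sum over $t\ge1$ of $\gamma^t$ times the expectation of the left side at time $t$, starting from $\rho$ and following $\pi$. It is therefore at most $2\sum_t\gamma^tc(t)\|\Delta\|_1\le2H^2C_{\rho,\nu}\|\Delta\|_1$. □

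**Lemma 6** *Put $\gamma_p=\gamma L^{1/p}$. For bounded $f\ge0$ and $p\ge1$, we have $\|\gamma P\max_af(\cdot,a)\|_p\le\gamma_p\|f\|_p$. In particular, $\|TQ-Q^*\|_p\le\gamma_p\|Q-Q^*\|_p$.*

*Proof* By Jensen's inequality and stationarity,

$$\|P\max_af\|_p^p\le\int\max_af(x,a)^p\,\nu(dx)\le L\|f\|_p^p .$$

The second claim follows from $|TQ-TQ^*|\le\gamma P\max_a|Q-Q^*|$. □

Observe that $\gamma_p<1$ exactly when $p>p_*$.

*Proof of Theorem 2(a) and (b)* Let $p$ be the least even integer above $p_*$, so that $p-1\le p_*+1$. Put $H_p=1/(1-\gamma_p)$ and use the function $\Psi_j$ of choice (P). By (2) and Lemma 6,

$$\|Q_{j+1}-Q^*\|_p\le\gamma_p\|Q_j-Q^*\|_p+4H\alpha^{1/p}.$$

Hence $\|Q_J-Q^*\|_1\le\gamma_p^JH+4HH_p\alpha^{1/p}$. By Lemma 5, the loss is at most $\varepsilon$ when

$$\alpha=\Big(\frac{\varepsilon}{16CH^3H_p}\Big)^p,\qquad J=\big\lceil H_p\log(4CH^3/\varepsilon)\big\rceil .$$

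The classes (S) give (a). The classes (P) give (b), since a constant number of least-squares problems are solved, each with $O(d^{p-1})$ rows and columns. The rounding keeps all numbers polynomially long. □

*Proof of Theorem 3(a)* Put $\delta_0=H$ and $\delta_{j+1}=\gamma(\delta_j+LC_\nu\alpha)$. Use the classes (S) with $\Psi_j(u)=(|u|-\delta_j)_+$.

We claim that $\|TQ_j-Q^*\|_\infty\le\delta_j$ for all $j$. This is clear for $j=0$. If it holds for $j$, then (2) gives $\mu(\Psi_j(Q_{j+1}-Q^*))\le\alpha$. Therefore

$$|TQ_{j+1}-Q^*|\le\gamma\Big(\delta_j+P\sum_a\Psi_j\big(Q_{j+1}-Q^*\big)(\cdot,a)\Big)\le\delta_{j+1}.$$

It follows that $\|Q_J-Q^*\|_1\le\delta_{J-1}+\alpha\le\gamma^{J-1}H+2HLC_\nu\alpha$. Take $\alpha=\varepsilon/(8H^3L^2C_\nu^2)$ and $J=1+\lceil H\log(4H^3LC_\nu/\varepsilon)\rceil$, and apply Lemma 5. □

### 4.2 The Hard Problems

Fix an even integer $\omega\ge3/c_0$. The construction has one free parameter, a positive integer $r$ with $\omega r\ge k_0$. Set

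$$k=\omega r,\qquad K=100\omega^2r,\qquad\eta=2^{-100\omega},\qquad\ell=\lfloor\log_2L\rfloor,$$

$$m=\Big\lceil\frac{K+1}{\ell}\Big\rceil,\qquad D=\Big\lceil4\log\frac{16K^2}{\eta\gamma^m}\Big\rceil .$$

We require

$$D\le K/4,\tag{3}$$

which will be checked in Section 4.4. None of these numbers depends on $n$. The number of layers and their scales are

$$M=K\lceil\log_2n\rceil,\qquad\lambda_j=\eta\,2^{-K-j}\quad(1\le j\le M).$$

The construction rests on two facts about the cube $\{\pm1\}^K$, both proved in the Appendix. The first says that a low-degree function with maximum one can be uniformly very close to a function with no low-degree Fourier coefficients. The second says that a maximum of two linear functions is correlated with parity.

**Lemma 7** *(i) The function $F(w)=\big((1+\bar w)/2\big)^D$ on $\{\pm1\}^K$ can be written as $F=g+h$, where*

$$g=\sum_{|S|\ge K/100}\hat g(S)\chi_S,\qquad|\hat g(S)|\le1,\qquad\|h\|_\infty\le2e^{-D/4}.$$

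*(ii) For uniform $v\in\{\pm1\}^K$, the number $e_1=\mathbb E[|\bar v|\chi(v)]$ satisfies $|e_1|\ge K^{-2}$.*

We also write $e_0=\mathbb E|\bar v|$, and put $W_j=\gamma^{m-1}\lambda_j(1+e_0)/2$.

**States.** Layer $j$ has two secrets $s_j,s_j'\in\{\pm1\}^n$. There is a hub state $o$. Every other state has the form

$$x=(j,\xi,\xi',a_1,\dots,a_{i-1}),\qquad1\le i\le m,$$

where $\xi,\xi'$ are $K$-tuples of literals and the $a$'s are the actions taken so far. We say that $x$ is at step $i$ of an *episode* in layer $j$. We take $\rho=\delta_o$.

Fix a map from $\mathcal A$ onto $\{\pm1\}^\ell$, so that each action writes $\ell$ bits. The first bit written in an episode is called $\sigma$. The next $K$ bits are guesses for the entries of $s_j'(\xi')$, and any further bits are ignored.

For a pair $(x,a)$, including the bits written by $a$, put

$$v=s_j(\xi),\qquad u=\frac{1+\sigma\bar v}2\in[0,1].$$

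Let $w_l=-1$ if entry $l$ has been guessed wrongly, and $w_l=1$ otherwise. Entries that have not yet been guessed count as correct.

**Dynamics.**

1. At a step $i<m$, the reward is zero and the action is appended to the state.

2. At step $m$ of a layer $j<M$, the reward is $\pm1$ with mean
$$\lambda_j\,u\,g(w)-c_j,\qquad c_j=\gamma W_{j+1}/2 .$$
Independently of the reward, the next state is $o$ with probability $1/2$. Otherwise an episode begins in layer $j+1$. Its tuple $\xi'$ is uniform. Its tuple $\xi$ is independent of $\xi'$ and has density
$$1+b\,\chi(s_{j+1}(\xi)),\qquad b=\frac{8\,u\,h(w)}{\gamma^me_1},\tag{4}$$
with respect to the uniform distribution. Here $u$ and $w$ belong to the episode that has just ended.

3. At step $m$ of layer $M$, the reward is $\pm1$ with mean $\lambda_MuF(w)$, and the next state is $o$. We put $c_M=0$.

4. At $o$, the chain stays with probability $1-1/(2m)$. Otherwise an episode begins with uniform literals. Its layer is $1$ with probability $1/2$ and uniform on $\{1,\dots,M\}$ with probability $1/2$. The reward at $o$ is the constant $-\gamma\sum_j\mathbb P(\text{enter layer }j)\,W_j$.

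By Lemma 7 and the choice of $D$,

$$|b|\le16K^2e^{-D/4}\gamma^{-m}\le\eta\le1/2 ,$$

so (4) is a density. Also $|g|\le2$ and $c_j\le\lambda_j\le1/4$, so all mean rewards lie in $[-1,1]$.

**Lemma 8** *For every choice of the secrets, the following hold.*

*(i) $Q^*(o,\cdot)=0$, and at step $i$ of layer $j$,*

$$Q^*(x,a)=\gamma^{m-i}\lambda_j\,u\,F(w).\tag{5}$$

*(ii) Assumption 2 holds with $d=M(n+1)^{D+1}$, $\|\phi\|_1\le1$ and $\theta^*\in\{\pm1\}^d$. The features do not depend on the secrets and are computable in time polynomial in $n$.*

*(iii) Under the uniform policy, the law of the state after $t$ steps from any start is within total variation $(3/4)^{\lfloor t/m\rfloor}$ of $\nu$. In particular, Assumption 1 holds with $\tau=4m$.*

*(iv) $C_{\rho,\nu}\le12L^m$. If $m=1$, then also $C_\nu\le16M$.*

*(v) Let $\varepsilon_0=\gamma^m\lambda_1/(200mK)$, and let $x$ be a uniform first state of layer $1$. If $\operatorname{Loss}(\pi)\le\varepsilon_0$, then the bit $\sigma$ written by $\pi$ at $x$ satisfies $\mathbb P(\sigma\bar v<0)\le1/100$.*

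*Proof* (i) We check that the stated function is a fixed point of $T$. Since $u\ge0$ and $F$ is nondecreasing in each coordinate, the best next action always guesses correctly, which leaves $w$ unchanged. This verifies the equation at steps $i<m$. It also shows that the first state of an episode has value

$$\gamma^{m-1}\lambda_j(1+|\bar v|)/2 .$$

For uniform literals, $v$ is uniform and the mean of this value is $W_j$. This verifies the equation at $o$.

Under (4), the mean value of the first state of layer $j+1$ is $W_{j+1}+\gamma^{m-1}\lambda_jbe_1/4$. At step $m$ of a layer $j<M$, the right side of the Bellman equation is therefore

$$\lambda_jug(w)-c_j+\frac\gamma2\Big(W_{j+1}+\frac{\gamma^{m-1}\lambda_jbe_1}4\Big)=\lambda_ju\big(g(w)+h(w)\big)=\lambda_juF(w).$$

The equation at step $m$ of layer $M$ is immediate.

(ii) The quantity $u$ is affine in $s_j$, and $(1+\bar w)/2$ is affine in $s_j'$. In both cases the coefficients are determined by $(x,a)$ and have $\ell_1$-norm at most one. So (5) is linear in $(1,s_j)\otimes(1,s_j')^{\otimes D}$. Let $\theta^*$ be the concatenation of these $M$ vectors.

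(iii) From any state, the chain is at $o$ after exactly $m$ steps with probability at least $\frac12(1-\frac1{2m})^m\ge\frac14$. Doeblin's argument gives the claim, and also $\nu(o)\ge1/4$.

(iv) Call $o$, or the pair $(j,i)$, the *phase* of a state. The phases form a Markov chain that is the same under all policies. By stationarity, the probability of a given phase at any time, starting from $o$, is at most $1/\nu(o)\le4$ times its stationary probability.

Given the past and the layer entered, the literals of a new episode have density in $[1/2,3/2]$. Under $\mu$, each sequence of $i$ actions has conditional probability $L^{-i}$. Thus $c(t)\le4\cdot3\cdot L^m$, which bounds $C_{\rho,\nu}$.

Now let $m=1$, and let $U$ be the uniform probability of a pair $(\xi,\xi')$. Every state $x\ne o$ has $\nu(x)\ge\nu(o)U/(4M)\ge U/(16M)$, and every transition probability into $x$ is at most $U$. For the hub we use $\nu(o)\ge1/4$.

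(v) The hub leads to layer $1$ with probability at least $1/(4m)$. Since $V^\pi(x)\le Q^*(x,\pi(x))$ and $F\le1$,

$$\operatorname{Loss}(\pi)\ge\frac{\gamma}{4m}\,\gamma^{m-1}\lambda_1\,\mathbb E\,\frac{|\bar v|-\sigma\bar v}2\ge\frac{\gamma^m\lambda_1}{2mK}\,\mathbb P(\sigma\bar v<0).$$

The last step uses that $K$ is even, so a nonzero $|\bar v|$ is at least $2/K$. □

### 4.3 Erasing the Secrets

The function $g$ involves parities of many different sizes, all on the same secret. The next lemma, proved in the Appendix, obtains them from the single arity $k$.

**Lemma 9** *Given samples of arity $k$ and bias $1/2$, one can efficiently implement an oracle that returns samples of any requested arity in $[K/100,K]$, using at most $100\omega n^r$ input samples per request in expectation. If the inputs are null, the outputs are independent null samples. If the inputs are planted, the outputs are independent planted samples of bias $\eta$, with a common secret that is uniform and independent of the input secret.*

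**Lemma 10** *Let Assumption 3 and (3) hold. No efficient learner using at most $n^r$ transitions is $\varepsilon_0$-accurate on the problems of Section 4.2 for all large $n$.*

*Proof* Suppose that there is such a learner, using $N\le n^r$ transitions. Consider the following experiment.

Draw all secrets uniformly. Run the uniform policy from $o$ for $20m+N$ steps, and give the last $N$ transitions to the learner. Draw a fresh uniform first state of layer $1$ and apply the returned policy to it. Output $1$ if $\sigma\bar v<0$, and $0$ otherwise. The learner and its policy are stopped if they exceed their time bounds, and a fixed action is then used.

The final test uses only the secret $s_1$. By Lemma 8(iii) and (v), the experiment outputs $1$ with probability

$$P_0\le\tfrac14+\tfrac1{100}+(3/4)^{20}<0.27 .$$

We now alter the way the path is generated, using two kinds of modification.

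- $\mathsf R_j$: the mean reward at step $m$ of layer $j$ becomes the constant $-c_j$.
- $\mathsf E_j$, for $j\ge2$: transitions from layer $j-1$ into layer $j$ use $b=0$.

Apply them cumulatively in the order

$$\mathsf R_M,\ \mathsf E_M,\ \mathsf R_{M-1},\ \mathsf E_{M-1},\ \dots,\ \mathsf E_2,\ \mathsf R_1 .$$

Let $P_i$ be the probability of output $1$ after the first $i$ modifications.

*The two ends.* Modification $\mathsf R_M$ changes each mean reward by at most $\lambda_M\le n^{-K}$. Hence $|P_1-P_0|\le(20m+N)n^{-K}\to0$.

After all $2M-1$ modifications, the path is independent of the secrets. Replacing $s_1$ by $-s_1$ then changes the sign of $\bar v$ and leaves $\sigma$ unchanged. Since $K\ge400$,

$$P_{2M-1}=\tfrac12\mathbb P(\bar v\ne0)\ge\tfrac12(1-K^{-1/2})\ge0.475 .$$

Thus $P_{2M-1}-P_1\ge1/5$ for large $n$.

For each of the other $2M-2$ modifications we give an efficient simulator that uses the oracle of Lemma 9. With a planted oracle it produces the experiment just before the modification. With a null oracle it produces the experiment just after it. In each case the oracle holds one secret, and the simulator draws all the others. The oracle's secret is never $s_1$, so the simulator can perform the final test.

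*Simulating $\mathsf E_j$.* Here $\mathsf R_j$ has been applied, and so has $\mathsf E_{j+1}$ if $j<M$. The secret $s_j$ therefore occurs only in the density (4) for entering layer $j$. Let the oracle hold $s_j$.

At such an entry, the simulator computes $b$ from $s_{j-1}$ and $s_{j-1}'$. It requests a sample $(\xi,y)$ of arity $K$ and draws $y'\in\{\pm1\}$ with mean $b/\eta$. It multiplies the sign of the first literal of $\xi$ by $yy'$, and uses the resulting tuple.

If the sample is null, the new tuple is uniform. If it is planted, the sign $y\chi(s_j(\xi))$ has mean $\eta$ and is independent of $\xi$. The parity of the new tuple under $s_j$ is this sign times $y'$, so it has mean $b$. Given its parity, the new tuple is uniform. Its density is therefore (4).

*Simulating $\mathsf R_j$ for $j<M$.* Here $\mathsf E_{j+1}$ has been applied, so $s_j'$ occurs only in the rewards of layer $j$. Let the oracle hold $s_j'$.

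When an episode begins in layer $j$, the simulator draws a uniform subset $S\subseteq\{1,\dots,K\}$. If $|S|\ge K/100$, it requests a sample of arity $|S|$, places its literals in the positions $S$ of $\xi'$, and stores its label $y$. Otherwise it puts $y=0$. All remaining literals of $\xi'$ are drawn uniformly. Thus $\xi'$ is uniform and independent of $S$.

At step $m$, let $\hat v$ be the vector of guesses. The simulator draws the reward from $\{\pm1\}$ with mean

$$-c_j+2^K\eta^{-1}\lambda_j\,u\,\hat g(S)\,\chi_S(\hat v)\,y,$$

where $\hat g(S)=0$ for $|S|<K/100$. This lies in $[-1,1]$ because $2^K\eta^{-1}\lambda_j\le1/2$.

Before this reward, the pair $(S,y)$ has influenced the path only through $\xi'$, and it is not used again. Condition on the path so far and average over $(S,y)$. In the null case the mean is $-c_j$. In the planted case it is

$$-c_j+\lambda_ju\sum_S\hat g(S)\,\chi_S(\hat v)\,\chi_S(s_j'(\xi'))=-c_j+\lambda_j\,u\,g(w).$$

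A $\pm1$ variable is determined by its mean, so both simulations are exact.

*The distinguisher.* Choose one of these $2M-2$ modifications uniformly and run its simulator. By telescoping, the probability of output $1$ is larger with a null oracle than with a planted one by at least $1/(10M)$.

Repeat this $O(M^2)$ times, with fresh input samples and a fresh instance of the oracle each time. By Lemma 9 the runs are independent and identically distributed. Compare their mean output with that of equally many runs on self-generated null samples. Declare "planted" if it is smaller by at least $1/(20M)$. By Hoeffding's inequality, both error probabilities can be made at most $1/10$.

The expected number of input samples is $O(M^2n^{2r})=o(n^{3r})$, and $3r\le c_0k$. Stopping after $n^{c_0k}$ samples thus adds only $o(1)$ to the errors. The procedure runs in polynomial time, which contradicts Assumption 3. □

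### 4.4 Proof of the Main Result

It remains to choose $r$. For large $n$ we have $d\le n^{D+2}$, so

$$n^r\ge d^{\,r/(D+2)}.\tag{6}$$

By the definition of $D$,

$$D+2\le4m\log(1/\gamma)+8\log K+O(1).\tag{7}$$

The implied constants in this section depend only on $c_0$ and $k_0$. We take $c=1/(1800\omega^2)$.

*Proof of Theorem 2(c)* We have $m\le(K+1)/\ell+1$, $\ell\ge\frac12\log_2L$ and $\log(1/\gamma)=(\log L)/p_*$. Hence (7) gives

$$D+2\le\frac{(8\log2)(K+1)+4\log L}{p_*}+8\log K+O(1).$$

Since $8\log2<6$, we can choose $r$ so that $K=O(\log L+p_*\log p_*)$ and $D+2\le6K/p_*$. As $p_*\ge24$, condition (3) holds. Moreover,

$$\frac r{D+2}\ge\frac{p_*}{600\omega^2}\ge cp_* .$$

Take $C=12L^m$, $\tau=4m$ and $\varepsilon=\varepsilon_0$. Then $\log C$, $\tau$ and $\log(1/\varepsilon)$ are $O(K)$. By Lemma 8, all the constructed problems belong to $\mathcal I(\gamma,L,C,\tau)$. By (6), an efficient $\varepsilon$-accurate learner using at most $d^{cp_*}$ transitions for all large $d$ would contradict Lemma 10. □

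*Proof of Theorem 3(b)* Take the largest $r$ with $K\le\ell-1$, so that $m=1$. For fixed $\gamma$ and large $L$, we have $r\ge\log L/(200\omega^2)$, and (7) gives $D+2\le9\log\log L$. Thus $\omega r\ge k_0$, condition (3) holds, and

$$\frac r{D+2}\ge\frac{c\log L}{\log\log L}.$$

Also $\varepsilon_0=\gamma\eta2^{-K-1}/(200K)\ge L^{-2}$ for large $L$. Lemma 8 gives $\tau=4$, $C_{\rho,\nu}\le12L$ and $C_\nu\le16M\le16\log_2L\cdot\log_2d$. The claim follows from (6) and Lemma 10.

Finally, a learner with running time polynomial in all the parameters would take time $O(d^a)$ on these problems, with $a$ independent of $L$. This contradicts (b) once $L$ is large. □

## 5 Related Work

Chen and Jiang (2019) asked whether the closure assumptions used by Antos et al. (2008) are necessary. The negative results that followed are information-theoretic. They concern feature coverage (Wang et al., 2021), concentrability (Foster et al., 2022), and policy evaluation from trajectories (Jia et al., 2024). In our problems the obstacle is computation, since $O(d\log d)$ transitions contain enough information. Building a lower bound from layers that amplify an undetectable signal is an idea we take from Wang et al.

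The closest work is that of Xie and Jiang (2021). They obtain polynomial sample complexity for finite realizable classes from independent data when $C_\nu$ is bounded, and they note that their method is computationally inefficient. Theorem 3(a) is a version of their guarantee for our setting, included to make the gap explicit. Theorem 3(b) shows that, under Assumption 3, the inefficiency cannot be removed even for linear functions. The stronger assumption that *all* policies have linear values is studied by Tkachuk et al. (2024) and, with attention to computation, by Zheng (2026).

Kane et al. (2022) and Liu et al. (2023) prove computational lower bounds for *online* learning with linear optimal values. Golowich et al. (2024) separate exploration from regression under a cryptographic assumption. In those problems the learner must explore and receives no covering data. We borrow from Kane et al. the device of writing values as low-degree polynomials of a hidden assignment and linearizing them by tensor powers. We know of no earlier computational lower bound for linear $Q^*$ with data that cover all policies.

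Daniely (2016) used random XOR and polynomial embeddings to prove the hardness of agnostically learning halfspaces. Hiding a planted assignment by removing low-degree Fourier coefficients is standard (Feldman et al., 2018). What is added here is a way to make these ingredients satisfy the Bellman equation exactly, with a dimension small enough to match the upper bound.

The inner loop of Figure 1 is a form of multicalibration by boosting (Hébert-Johnson et al., 2018; Gopalan et al., 2022; Globus-Harris et al., 2023). Van der Laan and Kallus (2025) use one-dimensional calibration to correct value predictions. Proposition 4 is an instance of approximate linear programming (Schweitzer and Seidmann, 1985; de Farias and Van Roy, 2003).

## 6 Conclusions and Future Work

For a uniform behaviour policy and a linear $Q^*$, closure under Bellman operators is not needed to learn from a number of transitions nearly linear in $d$. Without it, and assuming that noisy XOR is hard, efficient learning costs $d^{\Theta(p_*)}$ in the worst case once $p_*\ge24$.

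Several questions remain. The constants in the two exponents are far apart. Our reduction uses very small mean rewards, and we do not know whether the bound $d^{\Omega(p_*)}$ holds at an accuracy that is inverse polynomial in $H$. When both $L$ and $C_\nu$ are constant, our lower bounds do not exclude a running time polynomial in $d$ and $H$. Finally, Proposition 4 uses many draws of each transition, and it would be interesting to know whether two are enough.

## Appendix: Proofs of the Auxiliary Results

We use two standard facts. A class of pseudo-dimension $V$, with values in an interval of length $B$, has empirical $L^1$ covering numbers at most $e(V+1)(2eB/\delta)^V$ at scale $\delta$ (Haussler, 1995). If a class with values in such an interval has covering numbers at most $\mathcal N$ at scale $\delta/8$, then its empirical means over $n_0$ independent samples are uniformly within $\delta$ of their expectations, except with probability $8\mathcal N e^{-n_0\delta^2/(128B^2)}$ (Pollard, 1984).

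**Lemma 11** *Consider $n_0$ independent copies of $(Z,Y)$, where $Z\sim\mu$, $|Y|\le H$ and $y=\mathbb E[Y|Z]$. Let $q$ be the truncated and rounded fit of Figure 1 over a class $\mathcal G$, and fix $g_0\in\mathcal G$ with $|g_0|\le2H$. For a sufficiently large absolute constant $c_1$, if*

$$n_0\ge c_1(H/\alpha)^4\big(d_{\mathcal G}\log(2H/\alpha)+\log(1/\delta)\big),$$

*then $\|q-y\|_2^2\le\|g_0-y\|_2^2+\alpha^2/2$ with probability at least $1-\delta$.*

*Proof* On the truncated class, the squared loss lies in $[0,4H^2]$ and is $4H$-Lipschitz. By the two facts above, empirical and true risks differ by at most $\alpha^2/8$ on this class. Hoeffding's inequality gives the same for $g_0$. Truncation does not increase the empirical risk. Inexact minimization and rounding each cost at most $\alpha^2/8$. Add the four errors and subtract $\mathbb E(Y-y)^2$ from both risks. □

*Proof of Lemma 7.* (i) Let $F_1=F\cdot\mathbb I_{\{\bar w>1/2\}}$. By Hoeffding's inequality, every Fourier coefficient of $F_1$ is at most $e^{-K/8}$ in absolute value. Let $g$ be the part of its Fourier expansion of degree at least $K/100$. The number of remaining coefficients is at most $(100e)^{K/100}\le e^{K/16}$. Since $0\le F-F_1\le(3/4)^D$, condition (3) gives

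$$\|F-g\|_\infty\le(3/4)^D+e^{-K/16}\le2e^{-D/4}.$$

(ii) With $f(i)=|K-2i|$,

$$K2^Ke_1=\sum_i(-1)^i\binom Kif(i),$$

which is the $K$-th forward difference of $f$ at zero. The second difference $f(i+2)-2f(i+1)+f(i)$ equals $4$ at $i=K/2-1$ and vanishes elsewhere. Hence

$$K|e_1|=2^{-(K-2)}\binom{K-2}{K/2-1}\ge\frac1{K-1}.\qquad\square$$

*Proof of Lemma 9.* Since $k$ is even, the secrets $s$ and $-s$ give the same samples. So we may assume that the first coordinate of $s$ is $1$.

To obtain arity $q\in[k-r,k]$, draw samples until the last $k-q$ literals all have index $1$. Delete these literals and multiply the label by their signs. This takes at most $n^r$ draws in expectation and keeps the bias $1/2$.

Now let $q\in[K/100,K]$ and $z=\lceil q/k\rceil$. Then $\omega\le z\le100\omega$, so $z(k-r)\le(z-1)k<q\le zk$. Thus $q$ is a sum of $z$ integers in $[k-r,k]$. Concatenate samples of these arities and multiply their labels. The result has bias $2^{-z}\ge\eta$, and independent label noise lowers this to $\eta$.

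Finally, draw $s''\in\{\pm1\}^n$ uniformly, once for the oracle. Multiply each label by the product of the entries of $s''$ at the indices of its literals. The secret becomes the coordinatewise product of $s$ and $s''$, which is uniform and independent of $s$. Each of these operations maps null samples to null samples. □

*Proof of Proposition 4.* Fix $\delta\in(0,1)$ and $p>p_*$. Let $\hat T$ be the empirical Bellman operator formed from the $m_0$ draws at a pair $Z$. For a constant $\Lambda$ to be chosen, define

$$\mathcal L(Q)=Q(Z)+\Lambda\big(\hat TQ(Z)-Q(Z)\big)_+ .$$

Thin the path as in Lemma 1. Minimize the empirical mean of $\mathcal L$ over the linear functions that are bounded by $H$ at all retained pairs and at all actions of their drawn successors. This is a linear program, and $Q^*$ is feasible. Let $Q$ be the solution, truncated to $[-H,H]$.

The loss is a Lipschitz function of the values of $Q$ at $1+m_0L$ points. By the two facts above, $O(d)$ retained pairs ensure $\mathbb E\mathcal L(Q)\le\mathbb E\mathcal L(Q^*)+\delta$ with probability at least $3/4$. Also $\mathbb E\mathcal L(Q^*)\le\mu(Q^*)+\Lambda H/\sqrt{m_0}$. Take $m_0\ge(\Lambda H/\delta)^2$. Jensen's inequality then yields

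$$\mu(Q)+\Lambda\,\mu\big((TQ-Q)_+\big)\le\mu(Q^*)+2\delta .$$

In particular, $\mu(Q-Q^*)\le2\delta$ and $\|(TQ-Q)_+\|_p^p\le(2H)^{p-1}(2H+2)/\Lambda$.

Next, $(Q^*-Q)_+\le\gamma P\max_a(Q^*-Q)_++(TQ-Q)_+$. Lemma 6 therefore gives

$$\|(Q^*-Q)_+\|_p\le\frac{\|(TQ-Q)_+\|_p}{1-\gamma_p}\le\delta$$

for a sufficiently large $\Lambda$ that does not depend on $d$. Hence

$$\|Q-Q^*\|_1=\mu(Q-Q^*)+2\mu\big((Q^*-Q)_+\big)\le4\delta .$$

Take $\delta=\varepsilon/(8H^2C)$ and apply Lemma 5. □
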